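\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{braket}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}

\providecommand{\ketbra}[2]{\ket{#1}\!\bra{#2}}
\newcommand{\odd}{\operatorname{odd}}
\newcommand{\ee}{\mathrm{e}}

\title{Planted Cliques and Binary Phase States:\\
A Short Proof of the Copy Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the number of binary phase states of a graph that are
needed to detect a planted clique. Havlicek, Docter, and Khot showed
that, at clique size $k=\lfloor n^{1/2-\varepsilon}\rfloor$, every
measurement with constant advantage must act on
$\Omega(n^{1+2\varepsilon}\ln^2n)$ copies. Their argument uses
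Poissonization to pass to an auxiliary product ensemble. We give a
one-page proof of their full nonasymptotic bound, with better
constants, that works directly with a fixed number of copies. We
split the difference of the two states into triangular halves and
bound each half by the sum of its row lengths. The resulting estimate
is linear in the null weights, so a union bound finishes the proof.
As a by-product, the same splitting improves the lower bound to
$\Omega(n^{3/2+\varepsilon})$, which we show is optimal.
\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:introduction}

A quantum state on logarithmically many qubits can carry an entire
data set in the signs of its amplitudes. To judge whether such an
encoding is useful for inference, one first needs to know how many
copies of it an inference task consumes. Planted-clique
detection~\cite{Jer92,Kuc95} is a natural test case. The task is to
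tell a uniformly random $n$-vertex graph from one in which $k$ random
vertices have been joined into a clique. Exhaustive search succeeds
once $k\geqslant(2+\delta)\log_2n$ for a fixed $\delta>0$, while the
known polynomial-time algorithms need $k=\Omega(\sqrt n)$~\cite{AKS98}.
We call $k=\lfloor n^{1/2-\varepsilon}\rfloor$, with fixed
$0<\varepsilon<1/2$, the \emph{conjectured hard regime}.

Havlicek, Docter, and Khot~\cite{HDK26} consider a distinguisher that
holds only $t$ copies of the binary phase state of the graph. Write
$D^{(t)}$ for the trace distance between its inputs under the two
hypotheses, and put $M=\binom n2$ and $m=\binom k2$. Their copy lower
bound~\cite[Proposition~2]{HDK26} states that, for
$3\leqslant k<\sqrt n$,
\begin{align}
    t\leqslant\frac{M}{16m}\ln^2\frac n{k^2}
    \qquad\Longrightarrow\qquad
    D^{(t)}\leqslant\sqrt{\frac\ee2}\,\frac k{\sqrt n}.
    \label{eq:hdk}
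\end{align}

Their proof, the only earlier one we know of, bounds the trace norm
by a second moment. Each term of that moment is weighted by the
geometric mean $\sqrt{w(y)w(z)}$ of two eigenvalues of the null
state. Such a sum is easy to evaluate when $w$ is a product measure,
which it is not for a fixed number of copies. They therefore
introduce a product-state ensemble and map it isometrically to a
superposition over a Poisson number of copies. A flagged channel, a
tail bound, and contractivity then transfer the estimate to the
original problem.

Our observation is that the geometric mean can be replaced by just
one of the two eigenvalues, and that we may choose which. The second
moment then becomes an ordinary expectation over $t$ random edges,
and no product structure is needed. We use this in two ways.

\paragraph{A short proof of the copy lower bound.}
Section~\ref{sec:lower} proves Eq.~\eqref{eq:hdk} with twice the copy
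budget and a smaller constant (Proposition~\ref{prop:main}). The
argument needs the triangle inequality, Cauchy--Schwarz, and a union
bound. It has no auxiliary ensemble, isometry, channel, tail bound,
or matrix H\"older inequality, and it relies on no result
of~\cite{HDK26}.

\paragraph{Copy complexity in the conjectured hard regime.}
In this regime, \cite{HDK26} leaves a gap between
$\Omega(n^{1+2\varepsilon}\ln^2n)$ and $O(n^2)$ copies.
Section~\ref{sec:sharp} shows that the answer is
$\Theta(n^2/k)=\Theta(n^{3/2+\varepsilon})$. The lower bound adds one
truncation to the short proof, and the upper bound is a dimension
count. Neither is needed for Eq.~\eqref{eq:hdk}.

\paragraph{Related work.}
From~\cite{HDK26} we keep the grouping of edge strings by parity, the
planted sign correlations, and the plan of bounding a second moment.
Our final series also has the same form as theirs. We reach it by
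summing over vertex sets, as is standard in low-degree calculations
for planted clique~\cite{Hop18}. The inequality in
Lemma~\ref{lem:split} is not new in itself. It is a weak form of the
bound on trace distance by the Bures
$\chi^2$-divergence~\cite[Lemma~5]{TKR+10}, chosen because it has an
immediate proof and is linear in the weights. O'Donnell and
Wadhwa~\cite{OW25} develop a general quantum second-moment method for
state certification. Naik~\cite{Nai26} uses Poissonization to prove
copy lower bounds for monotonicity testing. The restriction to
forests in Section~\ref{sec:sharp} is borrowed from the classical
truncated second moment of Verzelen and Arias-Castro~\cite{VA15}. Our
upper bound follows the principle, emphasized
in~\cite[Section~6]{HDK26}, of accepting on a subspace of small
relative dimension.

\section{Preliminaries}
\label{sec:preliminaries}

\subsection{Planted Clique Detection}

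For $S\subseteq[n]$, let $K_S=\binom S2$ be the edge set of the
complete graph on $S$, and put $\mathcal E=K_{[n]}$. We describe a
graph $x$ by its signs $s_e(x)$, equal to $+1$ if the edge
$e\in\mathcal E$ is present and $-1$ otherwise. For an edge set $d$,
write $s_d(x)=\prod_{e\in d}s_e(x)$.

Under the null law $P_0$, the signs are independent and uniform.
Under $P_C$, the signs in $K_C$ are instead fixed to $+1$. The
planted law $P_1$ is the average of $P_C$ over a uniformly random
$k$-set $C$. A product of distinct signs has mean zero as soon as one
of them is not fixed, so
\begin{align}
    \mathbb E_{P_0}s_d&=\mathbf1[d=\emptyset],
    &
    \mathbb E_{P_C}s_d&=\mathbf1[d\subseteq K_C],
    &
    q(d)&:=\mathbb E_{P_1}s_d=\Pr_C[d\subseteq K_C].
    \label{eq:moments}
\end{align}
If $d$ touches exactly $r$ vertices, then $q(d)=0$ for $r>k$, and
otherwise $q(d)=\prod_{j=0}^{r-1}\frac{k-j}{n-j}\leqslant(k/n)^r$.

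\subsection{Detection from Binary Phase States}

The binary phase state of $x$ and the two $t$-copy ensembles are
\begin{align*}
    \ket{\psi_x}&:=\frac1{\sqrt M}\sum_{e\in\mathcal E}s_e(x)\ket e,
    &
    \rho_b^{(t)}&:=\mathbb E_{x\sim P_b}
       \bigl(\ketbra{\psi_x}{\psi_x}\bigr)^{\otimes t}.
\end{align*}

\begin{problem}[Detection from phase states~\cite{HDK26}]
A uniformly random bit $b$ is hidden. Guess it by making an arbitrary
measurement on $\rho_b^{(t)}$.
\end{problem}

The advantage of a measurement is the amount by which its success
probability exceeds $1/2$. The best possible advantage is
$D^{(t)}/2$, where
$D^{(t)}:=\frac12\|\rho_1^{(t)}-\rho_0^{(t)}\|_1$. Throughout, we
write $p:=t/M$.

\section{The Copy Lower Bound}
\label{sec:lower}

The following statement contains Eq.~\eqref{eq:hdk}, since
$1/16<1/8$ and $\ee-2<\ee/2$.

\begin{proposition}[Copy lower bound]
\label{prop:main}
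Let $2\leqslant k<\sqrt n$, and let $t\geqslant1$ be an integer. Then
\begin{align}
    t\leqslant\frac{M}{8m}\ln^2\frac n{k^2}
    \qquad\Longrightarrow\qquad
    D^{(t)}\leqslant\sqrt{\ee-2}\,\frac k{\sqrt n}.
    \label{eq:main}
\end{align}
Hence, whenever $2\leqslant k=o(\sqrt n)$, a measurement with constant
advantage needs $t=\Omega\bigl(\frac Mm\ln^2\frac n{k^2}\bigr)$
copies. In the conjectured hard regime, it needs
$\Omega(n^{1+2\varepsilon}\ln^2n)$ copies.
\end{proposition}

The proof uses one fact from linear algebra.

\begin{lemma}[Triangular splitting]
\label{lem:split}
Let $\ket{v_z}$ be finitely many pairwise orthogonal vectors with
$\sum_z\|v_z\|^2=1$, and let $\prec$ be any total order on their
indices. If $X=\sum_{y\ne z}c_{yz}\ketbra{v_y}{v_z}$ with real
coefficients $c_{yz}=c_{zy}$, then
\begin{align*}
    \Bigl(\tfrac12\|X\|_1\Bigr)^2
        \leqslant\sum_{y\prec z}c_{yz}^2\,\|v_z\|^2.
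\end{align*}
\end{lemma}

\begin{proof}
Put $\ket{u_y}=\sum_{z\succ y}c_{yz}\ket{v_z}$, so that
$X=\sum_y\bigl(\ketbra{v_y}{u_y}+\ketbra{u_y}{v_y}\bigr)$. The
rank-one operator $\ketbra vu$ has trace norm $\|v\|\|u\|$. By the
triangle inequality, Cauchy--Schwarz, and orthogonality,
\[
    \Bigl(\tfrac12\|X\|_1\Bigr)^2
        \leqslant\Bigl(\sum_y\|v_y\|\|u_y\|\Bigr)^2
        \leqslant\sum_y\|u_y\|^2
        =\sum_{y\prec z}c_{yz}^2\,\|v_z\|^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
\emph{Step 1: Parity expansion.}
For a string $\mathbf e\in\mathcal E^t$, let $\odd(\mathbf e)$ be the
set of edges that occur in it an odd number of times. Because
$s_e^2=1$,
\begin{align*}
    \ket{\psi_x}^{\otimes t}
        &=\sum_{z\subseteq\mathcal E}s_z(x)\ket{v_z},
    &
    \ket{v_z}&:=M^{-t/2}\sum_{\mathbf e:\,\odd(\mathbf e)=z}
        \ket{\mathbf e}.
\end{align*}
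The vectors $\ket{v_z}$ are orthogonal, and $w(z):=\|v_z\|^2$ is the
probability that $\odd(\mathbf e)=z$ for a uniform string
$\mathbf e$. If $A\subseteq\odd(\mathbf e)$, then every edge of $A$
occurs in $\mathbf e$. There are at most $t^{|A|}$ ways to assign
distinct positions to these edges, and each assignment is realized
with probability $M^{-|A|}$. Since a probability is also at most one,
\begin{align}
    \sum_{z\supseteq A}w(z)\leqslant\min\{1,p\}^{|A|}.
    \label{eq:union}
\end{align}

\medskip\noindent
\emph{Step 2: Charging each pair to its larger set.}
Since $s_ys_z=s_{y\triangle z}$, Eq.~\eqref{eq:moments} gives
\begin{align*}
    \rho_1^{(t)}-\rho_0^{(t)}
        =\sum_{y\ne z}q(y\triangle z)\ketbra{v_y}{v_z}.
\end{align*}
Order the edge sets by increasing size, breaking ties arbitrarily.
For $y\prec z$, the disjoint sets $A=z\setminus y$ and
$B=y\setminus z$ satisfy $|A|\geqslant|B|$ and $A\ne\emptyset$.
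Together with $z$, they determine $y$. Summing over all pairs $(A,B)$
with these properties, Lemma~\ref{lem:split} and
Eq.~\eqref{eq:union} give
\begin{align}
    \bigl(D^{(t)}\bigr)^2
        \leqslant\sum_{A,B}q(A\cup B)^2\sum_{z\supseteq A}w(z)
        \leqslant\sum_{A,B}q(A\cup B)^2\,(\sqrt p)^{|A|+|B|},
    \label{eq:pairs}
\end{align}
where the last inequality uses $|A|\geqslant(|A|+|B|)/2$.

\medskip\noindent
\emph{Step 3: Summing over vertex sets.}
Group the terms by the set $S$ of vertices that $A\cup B$ touches.
Only the sizes $2\leqslant r=|S|\leqslant k$ contribute. Each edge of
$K_S$ lies in $A$, in $B$, or in neither, so
\begin{align*}
    \bigl(D^{(t)}\bigr)^2
        &\leqslant\sum_{r=2}^k\binom nr\Bigl(\frac kn\Bigr)^{2r}
           (1+2\sqrt p)^{\binom r2}
         \leqslant\sum_{r=2}^k\frac{\lambda^r}{r!},
    &
    \lambda&:=\frac{k^2}n\,\ee^{(k-1)\sqrt p}.
\end{align*}
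Since $8m\geqslant4(k-1)^2$, the assumption on $t$ gives
$(k-1)\sqrt p\leqslant\frac12\ln(n/k^2)$. Thus
$\lambda\leqslant k/\sqrt n<1$, and the series is at most
$(\ee-2)k^2/n$. This proves Eq.~\eqref{eq:main}.

For $k=o(\sqrt n)$ the bound tends to zero, so constant advantage
forces $t>\frac M{8m}\ln^2\frac n{k^2}$ for all large $n$. In the
conjectured hard regime, this threshold has order
$n^{1+2\varepsilon}\ln^2n$.
\end{proof}

\section{Copy Complexity in the Conjectured Hard Regime}
\label{sec:sharp}

The proof of Eq.~\eqref{eq:hdk} is now complete. This section records
two further results. Together they show that the copy complexity in
the conjectured hard regime is $\Theta(n^{3/2+\varepsilon})$, with
constants depending on $\varepsilon$ and on the required advantage.

\subsection{Lower Bound}

Step~2 above shares the factor $p^{|A|}$ between $A$ and $B$ because
there are many choices of $B$. When $t$ is small compared with $M/k$,
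most of these choices can be removed in advance.

\begin{proposition}[Lower bound from forests]
\label{prop:forest}
If $2\leqslant k\leqslant n$ and $1\leqslant t\leqslant M/(2k)$, then
\begin{align*}
    D^{(t)}\leqslant\Bigl(\frac{kt}M\Bigr)^{3/2}+\frac{6k^2}n.
\end{align*}
Hence, whenever $2\leqslant k=o(\sqrt n)$, constant advantage needs
$t=\Omega(n^2/k)$ copies.
\end{proposition}

\begin{proof}[Proof sketch]
For a clique planted at $C$, delete the components $\ket{v_z}$ for
which $z\cap K_C$ contains a cycle. Their total weight is
$O((kp)^3)$. In the first sum of Eq.~\eqref{eq:pairs}, the set $B$ is
now a forest. There are at most $r^r\leqslant\ee^rr!$ forests on $r$
given vertices, and the factor $1/r!$ from Step~3 pays for them. What
remains is a geometric series with ratio $O(k^2/n)$.
Appendix~\ref{app:forest} gives the details.
\end{proof}

\subsection{Upper Bound}

\begin{proposition}[Matching upper bound]
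\label{prop:upper}
Fix $0<\varepsilon<1/2$, and let
$k=\lfloor n^{1/2-\varepsilon}\rfloor$ and $c=10/(1-2\varepsilon)$.
For $t=\lceil cM/k\rceil$, we have $D^{(t)}=1-o(1)$.
\end{proposition}

Appendix~\ref{app:upper} proves this by constructing a subspace that
holds almost all of the planted state, yet has vanishing relative
dimension in each nonzero eigenspace of the null state. The
measurement acts jointly on all copies, and we do not claim that it
is efficient.

\section{Conclusion}
\label{sec:conclusion}

The phase-state lower bound of~\cite{HDK26} can be proved without
leaving the $t$-copy Hilbert space. Once each off-diagonal entry is
charged to the larger of its two edge sets, the only property of the
weights that matters is the union bound in Eq.~\eqref{eq:union}.
Restricting the same calculation to forests gives the correct order
$n^2/k$ in the conjectured hard regime. All of these statements are
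information-theoretic, and none settles whether planted cliques can
be detected in quantum polynomial time.

\subsection{Open directions}

\paragraph{Separate measurements.}
The $O(n^2)$-copy detector of~\cite[Proposition~3]{HDK26} measures
one copy at a time. We do not determine whether such measurements can
match the $O(n^2/k)$ copies of Proposition~\ref{prop:upper}.

\paragraph{A sharp threshold.}
Propositions~\ref{prop:forest} and~\ref{prop:upper} locate the
transition at $kt/M=\Theta(1)$. Does the limiting trace distance jump
from zero to one at a single value of this ratio?

\subsection{Statement on AI usage}
The proofs and text of this paper were produced by an AI system.
They have not been refereed or formally verified.

\appendix

\section{Copy Complexity: Proofs}

We keep the notation $\ket{v_z}$, $w(z)$, and $\prec$ from
Section~\ref{sec:lower}. By Eq.~\eqref{eq:moments},
$\rho_0^{(t)}=\sum_z\ketbra{v_z}{v_z}$. By symmetry among the edges,
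$w(z)$ depends only on $|z|$.

\subsection{Lower Bound from Forests}
\label{app:forest}

\begin{proof}[Proof of Proposition~\ref{prop:forest}]
By assumption, $kp\leqslant1/2$. Put $a=k^2/n$. We may assume
$a\leqslant1/6$, since otherwise the claimed bound exceeds one.

\medskip\noindent
\emph{Step 1: Removing cycles.}
Let $\mathcal F_C$ be the family of edge sets $z$ for which
$z\cap K_C$ is a forest. The graph $K_C$ has at most $k^\ell/(2\ell)$
cycles of length $\ell$. By Eq.~\eqref{eq:union},
\begin{align*}
    \delta:=\sum_{z\notin\mathcal F_C}w(z)
        \leqslant\sum_{\ell\geqslant3}\frac{(kp)^\ell}{2\ell}
        \leqslant\frac{(kp)^3}3,
\end{align*}
and $\delta$ does not depend on $C$. Write
$\ket\Psi=\ket{\psi_x}^{\otimes t}$ and
$\ket\xi=\sum_{z\in\mathcal F_C}s_z(x)\ket{v_z}$. Then
$\|\Psi-\xi\|=\sqrt\delta$ and $\|\xi\|\leqslant1$, so
\begin{align*}
    \ketbra\Psi\Psi-\ketbra\xi\xi
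        =\ketbra{\Psi-\xi}{\Psi}+\ketbra{\xi}{\Psi-\xi}
\end{align*}
has trace norm at most $2\sqrt\delta$. Averaging over $C$ and
$x\sim P_C$ gives
$\|\rho_1^{(t)}-\tilde\rho\|_1\leqslant2\sqrt\delta$, where
\begin{align*}
    \tilde\rho&:=\sum_{y,z}c_{yz}\ketbra{v_y}{v_z},
    &
    c_{yz}&:=\Pr_C\bigl[y\triangle z\subseteq K_C
        \text{ and }y,z\in\mathcal F_C\bigr].
\end{align*}
The terms with $y=z$ differ from $\rho_0^{(t)}$ by an operator of
trace norm $\sum_z(1-c_{zz})w(z)=\delta$. If $X$ is the sum of the
terms with $y\ne z$, then
\begin{align}
    D^{(t)}\leqslant\sqrt\delta+\frac\delta2+\frac12\|X\|_1
        \leqslant(kp)^{3/2}+\frac12\|X\|_1.
    \label{eq:truncated}
\end{align}

\medskip\noindent
\emph{Step 2: Counting forests.}
We have $0\leqslant c_{yz}\leqslant q(y\triangle z)$. If
$c_{yz}\ne0$, then $B=y\setminus z$ lies in the forest $y\cap K_C$
for some $C$, and so is itself a forest. As in
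Eq.~\eqref{eq:pairs}, Lemma~\ref{lem:split} and
Eq.~\eqref{eq:union} give
\begin{align*}
    \Bigl(\tfrac12\|X\|_1\Bigr)^2
        \leqslant\sum_{A\ne\emptyset}\ \sum_{B\text{ a forest}}
           q(A\cup B)^2\,p^{|A|}.
\end{align*}
Fix the set $S$ of vertices touched by $A\cup B$, with
$2\leqslant r=|S|\leqslant k$. The sum of $p^{|A|}$ over
$A\subseteq K_S$ is $(1+p)^{\binom r2}\leqslant\ee^{r/4}$. To encode
a forest on $S$, root each tree, map each root to itself, and map
every other vertex to its parent. There are thus at most
$r^r\leqslant\ee^rr!$ choices of $B$. Since $\ee^{5/4}<7/2$ and
$a\leqslant1/6$,
\begin{align*}
    \Bigl(\tfrac12\|X\|_1\Bigr)^2
        \leqslant\sum_{r=2}^k\binom nr\Bigl(\frac kn\Bigr)^{2r}
           \ee^{5r/4}\,r!
        \leqslant\sum_{r\geqslant2}\Bigl(\frac{7a}2\Bigr)^r
        \leqslant36a^2.
\end{align*}
Substituting into Eq.~\eqref{eq:truncated} proves the bound.

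If $k=o(\sqrt n)$ and the advantage is at least a constant $\eta>0$,
then either $t>M/(2k)$ or $(kt/M)^{3/2}\geqslant2\eta-o(1)$. In both
cases $t=\Omega(n^2/k)$.
\end{proof}

\subsection{Matching Upper Bound}
\label{app:upper}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Here $p=(c+o(1))/k$ and $\mu:=pm=(c/2+o(1))k$. Take $n$ large enough
that $p\leqslant1/4$. For a $k$-set $C$, an edge set
$h\subseteq\mathcal E\setminus K_C$, and an integer
$i\geqslant\mu/2$, define
\begin{align*}
    \ket{g_{C,h,i}}
        :=\sum_{A\subseteq K_C,\ |A|=i}\ket{v_{h\cup A}}.
\end{align*}
Let $\Pi$ project onto the span of all these vectors. The test
declares a planted clique on the outcome $\Pi$.

\medskip\noindent
\emph{Step 1: The planted state is accepted.}
If $x$ has a clique on $C$, then $s_{h\cup A}(x)=s_h(x)$ for every
$A\subseteq K_C$. The terms of $\ket{\psi_x}^{\otimes t}$ with
$|z\cap K_C|\geqslant\mu/2$ therefore add up to
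$\sum_{h,i}s_h(x)\ket{g_{C,h,i}}$, which lies in the range of $\Pi$.
Hence the rejection probability is at most
$\Pr\bigl[|\odd(\mathbf e)\cap K_C|<\mu/2\bigr]$ for a uniform string
$\mathbf e$.

Let $Y$ count the positions of $\mathbf e$ that hold an edge of
$K_C$, and let $Z$ count the unordered pairs of such positions that
hold the same edge. At least $Y-2Z$ edges of $K_C$ occur exactly
once. The variable $Y$ is binomial with mean $\mu$, and
$\mathbb EZ=\binom t2m/M^2\leqslant p\mu/2$. By the inequalities of
Chebyshev and Markov,
\begin{align*}
    1-\operatorname{Tr}\bigl(\Pi\rho_1^{(t)}\bigr)
        \leqslant\Pr[Y<3\mu/4]+\Pr[Z>\mu/8]
        \leqslant\frac{16}\mu+4p=o(1).
\end{align*}

\medskip\noindent
\emph{Step 2: The null state is rejected.}
Let $w_j$ be the value of $w$ on sets of size $j$, and let
$\mathcal H_j=\operatorname{span}\{\ket{v_z}:|z|=j\}$. These spaces
are orthogonal, they vanish for $j>t$, and $\rho_0^{(t)}$ acts on
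$\mathcal H_j$ as the scalar $w_j$. Each vector $\ket{g_{C,h,i}}$
lies in the single space $\mathcal H_{|h|+i}$. The range of $\Pi$ is
therefore a direct sum of subspaces
$\mathcal V_j\subseteq\mathcal H_j$.

For $1\leqslant\ell\leqslant t$, we have
$\binom M{\ell-1}/\binom M\ell=\ell/(M-\ell+1)\leqslant2p\leqslant1/2$.
Counting the choices of $C$, $i$, and $h$ gives, for $j\leqslant t$,
\begin{align*}
    \dim\mathcal V_j
        \leqslant n^k\sum_{\mu/2\leqslant i\leqslant j}\binom M{j-i}
        \leqslant2n^k(2p)^{\mu/2}\binom Mj.
\end{align*}
Since $\sum_jw_j\binom Mj=1$,
\begin{align*}
    \operatorname{Tr}\bigl(\Pi\rho_0^{(t)}\bigr)
        =\sum_jw_j\dim\mathcal V_j
        \leqslant2n^k(2p)^{\mu/2}
        =\exp\Bigl(k\ln n-\bigl(\tfrac c4+o(1)\bigr)k\ln k\Bigr).
\end{align*}
Our choice of $c$ gives $\frac c4\ln k=(\frac54+o(1))\ln n$, so this
probability tends to zero. Therefore
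$D^{(t)}\geqslant
\operatorname{Tr}\bigl(\Pi(\rho_1^{(t)}-\rho_0^{(t)})\bigr)=1-o(1)$.
\end{proof}

\end{document}
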